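# Sub-Coulomb Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative autoencoders can match their latent codes to a prior by minimizing a maximum mean discrepancy (MMD). Coulomb kernels were proposed for this task because harmonicity excludes spurious local minima, at the price of a strong singularity. We determine how far that singularity can be weakened when $N$ codes are matched to $N$ prior samples in $\mathbb R^h$. In particular, (i) we prove that, in every dimension $h\ge2$, Riesz kernels slightly less singular than the Coulomb kernel have no spurious local minima, for any $N$ and any sample, and (ii) we prove that this window of exponents has width $\exp(-h^{1+o(1)})$. In the plane, this gives a continuous kernel with both a benign landscape and an $N^{-1/2}$ estimation rate. In high dimension, every Gaussian scale mixture that is finite at the origin has spurious local minima.

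## 1 Introduction

Wasserstein autoencoders [2] add to the reconstruction error an MMD between the encoded data and a sample from the prior. This term is convex in the latent distribution but not in the positions of the codes, and its local minima depend on the kernel.

Sansone, Ali and Sun [1] ask two things of a kernel: the empirical MMD should have no spurious local minima, and it should concentrate around its population value. They address the first requirement with the Coulomb kernel and the second with bounded kernels. No kernel satisfies both sets of hypotheses. This raises the question of how singular a kernel must be to have no spurious local minima.

Among the Riesz kernels $|y|^{-s}/s$ there is a natural guess. For $s\ge h-2$, the sign of the Laplacian excludes stable equilibria, as in Earnshaw's theorem [3]. For every $s<h-2$ the sign is reversed, and $h+1$ prior samples forming a regular simplex hold one code stably at their centre. One therefore expects the threshold to be the Coulomb exponent $h-2$.

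We show that this guess fails in every dimension $h\ge2$, although it becomes extremely accurate as $h$ grows. Let $s_*(h)$ be the supremum of the exponents that admit a spurious local minimum for some $N$, with $s_*(h)=-2$ if there are none. Then $s_*(h)<h-2$ for all $h\ge2$, and for large $h$

$$
(Ch)^{-12h}\ \le\ h-2-s_*(h)\ \le\ 2^{-h/5},
$$

where $C$ is an absolute constant. The lower bound is an Earnshaw theorem for neutral systems. Individual codes can be stable, but they cannot all be stable when codes and prior samples are equal in number. The upper bound comes from a high-dimensional ionic crystal.

Section 2 gives the results, Section 3 compares them with earlier work, and Section 4 lists what remains open. The appendices complete the proofs.

## 2 Formulation and Theoretical Analysis

Let $x_1,\dots,x_N\in\mathbb R^h$ be the outputs of the encoder, called *codes*. Let $z_1,\dots,z_N$ be the prior samples, called *targets*. As in [1], the codes are free variables. We study

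$$
E(x)=\sum_{i<j}k(x_i-x_j)-\sum_{i,l}k(x_i-z_l). \tag{1}
$$

When $k(0)$ is finite, $2E/N^2$ is the squared MMD between the two empirical measures, up to an additive constant. The estimator in [1] weights within-sample pairs by $1/(N(N-1))$. We use $1/N^2$ throughout, so that a code placed on a target cancels it exactly. For singular kernels, such pairs are removed by convention.

A configuration is *separated* if the codes are distinct and none lies on a target. A *trap* is a separated local minimum of (1), for some $N\ge1$ and some targets. It is *nondegenerate* if its Hessian is positive definite.

For $s>-2$, let $k_s(y)=|y|^{-s}/s$, with $k_0(y)=-\log|y|$. We write

$$
p=s+2,\qquad \varepsilon=h-p,\qquad \hat y=y/|y|,
$$

so that $\varepsilon=0$ is the Coulomb case and

$$
-D^2k_s(y)=|y|^{-p}\,(I-p\,\hat y\hat y^{\top}). \tag{2}
$$

We use the minimum principle, Harnack's inequality and the Riesz decomposition in their standard forms [4]. The letter $K$ denotes absolute constants that may change from line to line.

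### 2.1 Convergence properties

We call both codes and targets *charges*, and set

$$
\sigma=\sum_l\delta_{z_l}-\sum_j\delta_{x_j},\qquad \sigma_i=\sigma+\delta_{x_i}.
$$

The $i$-th diagonal block of the Hessian of $E$ is $H_i=-\int D^2k_s(y-x_i)\,d\sigma_i(y)$. Its trace is $\varepsilon V_i$, where

$$
V_i=\int|y-x_i|^{-p}\,d\sigma_i(y).
$$

The $(i,j)$ block is $-D^2k_s(x_i-x_j)$, which has the eigenvalue $|x_i-x_j|^{-p}$. A positive semidefinite Hessian therefore satisfies

$$
\varepsilon V_i\ge0,\qquad \varepsilon^2V_iV_j\ge|x_i-x_j|^{-2p}\quad(i\ne j). \tag{3}
$$

Although the kernel is not harmonic, we control it through the Newtonian potential of the same charges. Let $\Gamma(y)=|y|^{2-h}$ for $h\ge3$ and $\Gamma(y)=-\log|y|$ for $h=2$. For a unit vector $e$ and $0<\varepsilon\le1/2$, define

$$
\psi_e(y)=|y|^{-p-2}\big(1-\varepsilon+(p+2)(\hat y\cdot e)^2\big).
$$

This weight is positive and satisfies $|\nabla\log\psi_e(y)|\le4h/|y|$. The following comparison is proved in Appendix A.

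**Lemma 1.** *Let $0<\varepsilon\le1/2$. Suppose that $x_i=0$, that $H_i\succeq0$, and that no other charge lies in the open unit ball. Let $P$ be $\Gamma*\sigma_i$ plus a constant. Assume that*

1. *$|P|\le A$ on $B(0,1/2)$;*
2. *$\int_{|y|>1/4}(P+A)\,\psi_e\,dy\ge0$ for every unit vector $e$.*

*Then $V_i\le K^hA$, and $\partial_e^2P(0)\le K^h\varepsilon A$ for every unit vector $e$.*

**Theorem 1.** *For every $h\ge2$ there is $\varepsilon_h\in(0,1/2]$ with the following property. Assume that*

1. *$N\ge1$, and the targets are arbitrary;*
2. *$k=k_s$ with $s>h-2-\varepsilon_h$.*

*Then the Hessian of $E$ has a negative eigenvalue at every separated configuration. In particular, $k_s$ has no traps. For $h\ge3$ one can take $\varepsilon_h=(Ch)^{-12h}$, with $C$ an absolute constant.*

*Proof.* Suppose that the Hessian is positive semidefinite. Since $p>1$, formula (2) excludes $N=1$. Then (3) excludes $\varepsilon=0$. If $\varepsilon<0$, the Hessian with respect to a common translation of all codes has trace $\varepsilon\sum_{i,l}|x_i-z_l|^{-p}<0$. We may thus assume $\varepsilon>0$, and then every $V_j$ is positive.

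The case $h=2$ is treated in Appendix B. For $h\ge3$, put

$$
\eta=(Ch)^{-2},\qquad L=\eta^{-2},
$$

so that $\varepsilon<L^{-3h}$. The constants $K$ below do not depend on $C$, which we take sufficiently large.

**Step 1: a radius for each code.** Let $b_j=LV_j^{-1/p}$, and let $B_j$ be the open ball $B(x_j,b_j)$. By (3),

$$
|x_i-x_j|^2\ge L^4b_ib_j\qquad(i\ne j). \tag{4}
$$

If two of the closed balls meet, their radii therefore differ by a factor of at least $L^4/4$. Let $S_j$ be the part of $\partial B_j$ that lies in no ball $B_k$ of smaller radius. This set is compact and contains no code.

**Step 2: an extremal code.** Let $\lambda$ be the least real number for which $w=\Gamma*\sigma+\lambda$ satisfies

$$
w\ge(h-2)\,b_j^{2-h}\quad\text{on }S_j,\text{ for every }j. \tag{5}
$$

By lower semicontinuity, equality holds at some point $y_*$ of some $S_i$.

We claim that $\lambda>0$. Otherwise $\Gamma*\sigma$ is bounded below by a positive constant on the boundary of $\bigcup_jB_j$. It is superharmonic outside this union and vanishes at infinity. Hence it dominates $c\,\Gamma(\cdot-x_1)$ there, for some $c>0$. But $\sigma$ has total mass zero, so $\Gamma*\sigma=O(|y|^{1-h})$, a contradiction. This is the only use of neutrality.

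The minimum principle now gives $w\ge0$ outside the balls. If $B_j$ is the smallest ball containing $y$, it also gives

$$
w(y)\ge(h-1)\,b_j^{2-h}-\Gamma(y-x_j). \tag{6}
$$

Indeed, $w+\Gamma(\cdot-x_j)$ is superharmonic on $B_j$ minus the smaller closed balls, and (5) implies (6) on the boundary of that set.

Translate so that $x_i=0$. Rescale so that the smaller of $b_i$ and the distance from $0$ to the other charges equals $1$. Write $b=b_i\ge1$.

Call $j\ne i$ *small* if $b_j<b$, and *large* otherwise. By (4), small codes satisfy $b_j\le|x_j|/L^2$. Large codes are at distance at least $L^2b$ from $0$ and from one another. Define

$$
P=w+\Gamma+(Lb)^{2-h},\qquad \Omega=B(0,Lb).
$$

Then $P$ is $\Gamma*\sigma_i$ plus a constant. By (6), $P\ge0$ in $\Omega$ outside the small balls.

**Step 3: $P$ is bounded below on average.** The radii of the balls containing a given point grow geometrically, with ratio at least $L^4/4$. Hence (6) implies

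$$
P\ge\sum_{j\text{ small}}\mathbf 1_{B_j}\Big[\tfrac78(h-1)b_j^{2-h}-\Gamma(\cdot-x_j)\Big]-1-\sum_{j\text{ large}}\mathbf 1_{B(x_j,1)}\,\Gamma(\cdot-x_j).
$$

All balls in this formula lie in $\{|y|>1/4\}$, and $\psi_e$ varies on each by a factor of less than $7/6$. The mean of $\Gamma$ over $B(0,r)$ is $\frac h2r^{2-h}$, and $\frac78(h-1)\ge\frac76\cdot\frac h2$. So every term of the first sum has nonnegative integral against $\psi_e$. The unit balls in the second sum are disjoint. Therefore

$$
\int_{|y|>1/4}(P+1+h)\,\psi_e\,dy\ge0. \tag{7}
$$

**Step 4: screening the small codes.** Put $M=(4\eta^4)^{2-h}$. For small $j$, inequality (5) and the bound $b_j\le|x_j|/L^2$ give $P>M\Gamma$ on $S_j$. On $\Omega$, define

$$
Q=\begin{cases}M\Gamma&\text{on the small balls},\\ \min(P,M\Gamma)&\text{elsewhere.}\end{cases}
$$

Near the boundary of the union of the small balls, $Q$ equals $M\Gamma$. Thus $Q$ is superharmonic and nonnegative on $\Omega$. By the choice of $y_*$,

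$$
Q(y_*)\le(h-1+1/L)\,b^{2-h}. \tag{8}
$$

Let $F$ be any superharmonic function on $\Omega$ with $0\le F\le Q$. Comparing $F$ with a multiple of $\Gamma-(Lb)^{2-h}$ on an annulus and using (8), we obtain

$$
\min_{|y|=r}F\le2h\,r^{2-h}\qquad(0<r<b). \tag{9}
$$

Apply this with $F=Q$ and $r=1/2$. Since $M>2h$, we have $P=Q$ at the minimizing point. No small ball meets $B(0,1-\eta/2)$, so $P$ is harmonic and nonnegative there. Harnack's inequality gives

$$
P\le K^h\ \text{ on }B(0,1/2),\qquad P\le(K/\eta)^h<M\ \text{ on }B(0,1-\eta).
$$

In particular, $Q=P$ on $B(0,1-\eta)$.

By (7), Lemma 1 applies with $A=K^h$. Since $V_i=(L/b)^p$, it yields

$$
b\ge L/K,\qquad \partial_e^2P(0)\le K^h\varepsilon<\tfrac14\quad\text{for all unit vectors }e. \tag{10}
$$

Thus $b>1$, and our normalization places a nearest charge at a unit vector. From now on, $e$ denotes this vector.

**Step 5: the total nearby charge.** Let $\mu$ be the restriction to $B(0,\eta b)$ of the Riesz measure of $Q$, normalized so that $\Gamma$ has Riesz measure $\delta_0$. It is nonnegative and vanishes on $B(0,1-\eta)$.

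The Green function $G$ of $\Omega$ satisfies

$$
0\le\Gamma(y-y')-G(y,y')\le(Lb/2)^{2-h}\qquad(|y'|<\eta b).
$$

The Riesz decomposition gives $G\mu\le Q$. Evaluating at $y_*$ and using (8), we bound the total mass:

$$
|\mu|\le\frac{h-1+1/L}{(1+\eta)^{2-h}-(2/L)^{h-2}}\le h-1+Kh^2\eta\le h. \tag{11}
$$

The function $F=Q-G\mu$ is nonnegative and superharmonic on $\Omega$, and harmonic on $B(0,\eta b)$. Apply (9) with $r=\eta b/2$, followed by Harnack's inequality. It follows that

$$
v=Q-\Gamma*\mu
$$

is harmonic and satisfies $|v|\le K^h(\eta b)^{2-h}$ on $B(0,\eta b/2)$. By (10), $\eta b\ge1/(K\eta)$. Hence

$$
|v|\le1\ \text{ on }B(0,2),\qquad \|D^2v(0)\|\le\tfrac14. \tag{12}
$$

**Step 6: almost one unit of $\mu$ lies near $e$.** Start at $e$. Whenever the current point lies in $B(x_k,2b_k)$ for a different small code $x_k$, move to $x_k$. By (4), the radii of successive codes at least double. The process therefore stops at a point $y_0$ with $|y_0-e|\le8/L^2$. This point is a target or a small code.

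For every small $k$, we have $|y-y_0|\ge b_k$ on $S_k$. So (5) gives $P\ge\Gamma(\cdot-y_0)$ on $S_k$. The difference $P-\Gamma(\cdot-y_0)$ is superharmonic on $B(y_0,1)$ minus the small closed balls. By the minimum principle, it is at least $-1$ there.

On the sphere of radius $\eta^2$ about $y_0$ we also have $M\Gamma\ge\eta^{4-2h}$. Thus $Q\ge\eta^{4-2h}-1$ on that sphere. Average the identity $Q=\Gamma*\mu+v$ over it. Newton's theorem, (11) and (12) give

$$
\eta^{4-2h}-1\le\mu(B(e,\eta))\,\eta^{4-2h}+h(\eta/2)^{2-h}+1.
$$

Consequently $\mu(B(e,\eta))\ge1-Kh\eta$.

**Step 7: conclusion.** Combining the last bound with (11),

$$
\begin{aligned}
\frac{\partial_e^2(\Gamma*\mu)(0)}{h-2}
&=\int\frac{h(\hat y\cdot e)^2-1}{|y|^h}\,d\mu\\
&\ge\frac{h(1-\eta^2)}{(1+\eta)^h}\,\mu(B(e,\eta))-\frac{|\mu|}{(1-\eta)^h}\\
&\ge1-Kh^2\eta\ \ge\ \tfrac34 .
\end{aligned}
$$

Since $P=Q$ near $0$, (12) gives $\partial_e^2P(0)\ge1/2$. This contradicts (10). $\square$

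The proof has a physical reading. When $\varepsilon$ is small, a stable code needs an almost isotropic environment, which requires charge in at least $h$ directions. In a neutral system, some code sees an effective charge of at most about $h-1$ around it. That code is unstable, however many charges and length scales the configuration contains.

### 2.2 Kernels with local minima

We call $k$ a *Gaussian mixture* if, for $y\ne0$,

$$
\nabla k(y)=\int_0^\infty\nabla e^{-t|y|^2/2}\,d\nu(t).
$$

Here $\nu$ is a nonzero positive measure on $(0,\infty)$ with $\int te^{-tr}d\nu(t)<\infty$ for all $r>0$. The kernel $k_s$ corresponds to $d\nu\propto t^{s/2-1}dt$.

A Gaussian mixture is finite at the origin exactly when $\nu([1,\infty))<\infty$. Examples are the Gaussian, inverse multiquadric, Matérn, energy-distance and softened Coulomb kernels.

**Theorem 2.** *There is an absolute constant $h_0\ge6$ such that, for every $h\ge h_0$, each of the following kernels has a nondegenerate trap in $\mathbb R^h$:*

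1. *$k_s$, for $-2<s\le h-2-2^{-h/5}$;*
2. *every Gaussian mixture that is finite at the origin.*

*Proof.* We first construct a trap for $k_s$ whenever some integer $n$ satisfies

$$
n_0\le n\le h,\qquad n-2\le p\le n-2^{-n/5}, \tag{13}
$$

where $n_0$ is a large absolute constant.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the sum-zero hyperplane, which we identify with a subspace of $\mathbb R^h$. Put $D=2n^2$. The targets are the projections of the nonnegative integer vectors with sum $D$, so $N=\binom{D+n}{n}$.

We consider two kinds of *sites*:

- projections of nonnegative integer vectors with sum $D-1$;
- projections of positive integer vectors with sum $D+1$.

There are $ND/(D+n)\ge N/2$ sites of the first kind and $\binom Dn\ge N(1-n/D)^n\ge N/2$ of the second. Place the codes at any $N$ distinct sites.

Each code is the centre of a regular simplex of $n+1$ targets, with circumradius $\varrho=\sqrt{n/(n+1)}$. These targets exert no net force on it. By (2), their contribution to its Hessian is at least

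$$
\varrho^{-p}(n+1)(1-p/n)\,I\succeq2^{-n/5}I.
$$

Every other charge differs from the code by $\Pi v$, where $v$ is an integer vector with $|v|^2\ge2$, $|\sum_lv_l|\le2$ and $\|v\|_\infty\le D+1$. Such vectors satisfy $|\Pi v|^2\ge(1-\frac2{n+1})|v|^2$. We claim that

$$
\sum_v|v|^{3-n}\le n^K2^{-n/2}. \tag{14}
$$

There are at most $n^K$ terms with $|v|^2<100$, each at most $2^{(3-n)/2}$. For $m\ge100$, the number of vectors with $|v|^2=m$ is at most the volume of a ball of radius $\sqrt m+\frac12\sqrt{n+1}$ in $\mathbb R^{n+1}$. For large $n$ this volume is at most

$$
\Big(\frac{2\pi\mathrm e}{n+1}\Big)^{(n+1)/2}\Big(\sqrt m+\tfrac12\sqrt{n+1}\Big)^{n+1}\le\Big(\frac{\sqrt m}2\Big)^{n+1}.
$$

Each such $m$ contributes at most $m^22^{-n}$, and $m\le n^K$. This proves (14).

Now let each code range over the closed ball of radius $r=2^{-n/4}$ about its site. The Hessian due to its simplex changes by at most $n^Kr$. By (14), the norms of the first and second derivatives of its other interactions sum to at most $n^K2^{-n/2}$.

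For large $n$, block diagonal dominance makes the full Hessian positive definite on the product of these balls. Moreover, when a code is on the boundary of its ball, the outward derivative of $E$ is at least

$$
\tfrac12\,2^{-n/5}r-n^K2^{-n/2}>0.
$$

The minimum of $E$ on the product is therefore interior, and it is a nondegenerate trap.

If $n_0\le p\le h-2^{-h/5}$, then $n=\min(h,\lceil p\rceil+1)$ satisfies (13). The exponents with $p<n_0$ are covered by Proposition 1 in Appendix C, with $\gamma=n_0/2$.

Finally, suppose that $k$ is finite at the origin. Then $\nu([2^j,2^{j+1}))\to0$ as $j\to\infty$. So some dyadic interval has positive mass that is at least the mass of every later one, and Proposition 1 applies with $\gamma=0$. $\square$

These traps also occur for random targets. By the implicit function theorem, a nondegenerate trap survives small perturbations of its targets. Almost surely, every sufficiently large Gaussian sample contains such a perturbed copy. For $s\ge0$, placing the remaining codes on the remaining targets then gives a spurious local minimum for the whole sample.

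### 2.3 Generalization bound

We now return to the two requirements of [1]. Fix an encoder. Let $X,X'$ be codes and $Z,Z'$ prior samples, all independent. Let $\widehat{\mathrm{MMD}}$ be the MMD between the empirical measures of two independent samples of size $N$.

**Theorem 3.**

1. *Let $h=2$, $0<q<\varepsilon_2$ and $k(y)=-|y|^q$. For all $N$ and all targets, every local minimum of $\widehat{\mathrm{MMD}}^2$ on $(\mathbb R^2)^N$ is a permutation of the targets. Moreover, if $X$ and $Z$ have finite $q$-th moments, then*
$$
\mathbb E\big(\widehat{\mathrm{MMD}}-\mathrm{MMD}\big)^2\le\frac{\mathbb E|X-X'|^q+\mathbb E|Z-Z'|^q}{N}.
$$
2. *Let $h\ge h_0$. Every Gaussian mixture without traps is unbounded at the origin. If $k_s$ has no traps and the prior is standard Gaussian, then $k_s(Z-Z')$ has infinite second moment.*

*Proof.* At a local minimum, freeze and cancel coinciding code–target pairs until none is left. If two remaining codes coincide, moving one by a small distance $t$ lowers $E$ by at least $t^q-O(t)>0$. The remaining configuration is thus separated, and Theorem 1 forces it to be empty.

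By Schoenberg's theorem [5], there is a map $\Phi$ into a Hilbert space with $\|\Phi(y)-\Phi(y')\|^2=2|y-y'|^q$. Then $\mathrm{MMD}=\|\mathbb E\Phi(X)-\mathbb E\Phi(Z)\|$, and $\Phi(X)$ has variance $\mathbb E|X-X'|^q$. The estimate follows from the triangle inequality and the variance formula for sample means.

Part 2 follows from Theorem 2. A Riesz kernel without traps has $s>h-3\ge h/2$, so $|y|^{-2s}$ is not integrable at the origin. $\square$

## 3 Related Work

Coulomb kernels for distribution matching appear in Hochreiter and Obermayer [6], in Coulomb GANs [7], and in the autoencoders of [1]. These works rely on Poisson's equation. Theorem 1 shows that, for finite samples of equal size, neither this equation nor the corresponding inequality is necessary.

The closest finite-particle work is that of Panigrahy, Sachdeva and Zhang [8]. They recast the training of two-layer networks as the motion of electrons among equally many fixed protons. They treat harmonic potentials and, with trainable charges, eigenfunctions of the Laplacian. For bounded approximations of the latter, they obtain approximate recovery one node at a time. Their landscape arguments use the sign of a Laplacian, which is unavailable for $s<h-2$.

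Other landscape results concern different models. Alon, Globerson and Wiesel [9] study structured Gaussian families. Logarajah, Knoblauch and Sharrock [10] exclude spurious minima on the line when the particle weights are also optimized.

For continuous distributions, Boufadène and Vialard [11] exclude non-global local minima of the Coulomb discrepancy in the Wasserstein geometry. Chizat et al. [12] prove global rates in the Coulomb case and local rates for less singular kernels. Rosenzweig, Slepčev and Wang [13] analyze the kernels $-|y|^q$. For target densities, they show that particle flows approach the critical set, and they construct saddle points. These results do not classify the local minima of (1).

Several ingredients of our proofs are classical. The sign in Lemma 1 comes from evaluating a nonlocal elliptic operator near a touching point, as in Silvestre [14]. The crystal in Theorem 2 is a high-dimensional version of the fluorite structure. The checkerboard configuration in Appendix C, and diagonalization by characters, appear for a discrete repulsion problem in [15].

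## 4 Conclusions

We have shown that (i) the absence of spurious local minima extends strictly below the Coulomb exponent, uniformly in the sample size, and (ii) the extension is only $\exp(-h^{1+o(1)})$ wide. The two goals of [1] can thus be met together in the plane. In high dimension, no bounded Gaussian mixture meets the first.

Several questions remain. The bounds on $\log(1/(h-2-s_*(h)))$ differ by a factor of order $\log h$. The constant $\varepsilon_2$ comes from compactness, and $h_0$ is large and has not been optimized. Finally, the results describe the regularizer as a function of the codes. They do not cover network parameters or the convergence of a particular training algorithm.

## References

[1] E. Sansone, H. T. Ali, J. Sun. Coulomb autoencoders. arXiv:1802.03505.

[2] I. Tolstikhin, O. Bousquet, S. Gelly, B. Schölkopf. Wasserstein auto-encoders. ICLR, 2018.

[3] S. Earnshaw. On the nature of the molecular forces which regulate the constitution of the luminiferous ether. Trans. Camb. Phil. Soc. 7, 1842.

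[4] D. H. Armitage, S. J. Gardiner. *Classical Potential Theory*. Springer, 2001.

[5] I. J. Schoenberg. Metric spaces and positive definite functions. Trans. Amer. Math. Soc. 44, 1938.

[6] S. Hochreiter, K. Obermayer. Optimal kernels for unsupervised learning. IJCNN, 2005.

[7] T. Unterthiner et al. Coulomb GANs: provably optimal Nash equilibria via potential fields. ICLR, 2018.

[8] R. Panigrahy, S. Sachdeva, Q. Zhang. Convergence results for neural networks via electrodynamics. arXiv:1702.00458.

[9] I. Alon, A. Globerson, A. Wiesel. On the optimization landscape of maximum mean discrepancy. arXiv:2110.13452.

[10] T. J. Logarajah, J. Knoblauch, L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.

[11] S. Boufadène, F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800.

[12] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

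[13] M. Rosenzweig, D. Slepčev, L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182.

[14] L. Silvestre. Hölder estimates for solutions of integro-differential equations like the fractional Laplace. Indiana Univ. Math. J. 55, 2006.

[15] N. Bouman, J. Draisma, J. van Leeuwaarden. Energy minimisation of repelling particles on a toric grid. arXiv:1203.0408.

[16] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

## A Proof of Lemma 1

Define

$$
g(y)=-\operatorname{tr}\big((I+ee^\top)D^2k_s(y)\big)=|y|^{-p}\big(1+\varepsilon-p(\hat y\cdot e)^2\big).
$$

Then $\int g\,d\sigma_i=\operatorname{tr}H_i+e^\top H_ie$. Since $-\Delta k_s=\varepsilon|y|^{-p}$, differentiation gives $\Delta g=\varepsilon p\,\psi_e$ away from the origin.

Let $g_0$ be the same function with $p=h$ and $\varepsilon=0$, and put $c=\max(h-2,1)$. Then $g_0=-\partial_e^2\Gamma/c$ is harmonic away from the origin, and $\int g_0\,d\sigma_i=-\partial_e^2P(0)/c$.

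Let $\omega$ be the area of the unit sphere, so that $-\Delta P=c\omega\sigma_i$. Green's identity for $u=g-g_0$ gives

$$
c\omega\int u\,d\sigma_i=-\varepsilon p\int_{|y|>1/4}P\psi_e+\int_{|y|=1/4}(u\,\partial_rP-P\,\partial_ru).
$$

The terms at infinity vanish, because $P=O(\log|y|)$, $\nabla P=O(|y|^{1-h})$ and $\varepsilon\le1/2$.

By assumption 2, the first term on the right is at most $K^h\omega\varepsilon A$. On the sphere $|y|=1/4$ we have $|u|+|\nabla u|\le K^h\varepsilon$. Assumption 1 and harmonicity give $|P|+|\nabla P|\le KhA$ there. Hence

$$
\operatorname{tr}H_i+e^\top H_ie+\partial_e^2P(0)/c\le K^h\varepsilon A.
$$

Summing over an orthonormal basis and using $\Delta P(0)=0$ bounds $V_i$. Dropping the first two terms, which are nonnegative, bounds $\partial_e^2P(0)$. $\square$

## B Proof of Theorem 1 in the plane

Suppose that there is a sequence of separated configurations with positive semidefinite Hessians and $\varepsilon\downarrow0$. We omit the index of the sequence.

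**An extremal code.** Let $r_j$ be the distance from $x_j$ to the nearest other charge. The discs $D_j=B(x_j,r_j/4)$ have disjoint closures. Choose the least $\lambda$ for which $w=\Gamma*\sigma+\lambda$ satisfies

$$
w\ge-\tfrac12\log r_j\quad\text{on }\partial D_j,\text{ for every }j.
$$

Equality holds somewhere on some $\partial D_i$. Translate and rescale so that $x_i=0$ and $r_i=1$. Rescaling only shifts $\lambda$.

Outside the discs, $w+\frac12\log(4|y|)$ is superharmonic. It is nonnegative on each $\partial D_j$, since $|y|\ge r_j/4$ there. By neutrality it tends to $+\infty$ at infinity, so it is nonnegative outside the discs. Applying the minimum principle inside each disc as well, we get

$$
w(y)\ge-\tfrac12\log(1+4|y|)-\sum_j\mathbf 1_{D_j}(y)\log\frac{r_j}{4|y-x_j|}. \tag{15}
$$

Each logarithm in the sum has mean $1/2$ on its disc.

**Only one code is low.** For $T\ge1$, call $j$ *$T$-low* if $|x_j|\le T$ and $\min_{\partial D_j}w\le T$. The index $i$ is always low. Every $T$-low $j$ satisfies $\mathrm e^{-2T}\le r_j\le T$.

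For such a $j$, the function $P_j=w-\log(|\cdot-x_j|/r_j)$ is harmonic on $B(x_j,r_j)$. The circle of radius $3r_j/4$ about $x_j$ meets none of the open discs, so (15) bounds $P_j$ from below inside it. Harnack's inequality then gives $|P_j|\le C(T)$ on $B(x_j,r_j/2)$.

The weight $\psi_e(\cdot-x_j)$ varies by a bounded factor on every other disc. Thus (15) also gives assumption 2 of Lemma 1, with $A=C(T)$, after centring at $x_j$ and rescaling by $r_j$. It follows that $V_j\le C(T)$. For $P=P_i=w+\Gamma$, the same lemma gives

$$
\partial_e^2P(0)\le K\varepsilon\quad\text{for all unit vectors }e. \tag{16}
$$

If some $j\ne i$ were $T$-low, (3) would give $\varepsilon^2C(T)^2\ge T^{-4}$, which fails for small $\varepsilon$. We may therefore let $T\to\infty$ along the sequence while $i$ remains the only $T$-low index.

**The limit.** On $\partial D_j$, for $j\ne i$ and $|x_j|\le T$, we now have $P>T-\log(2T)>T/2$. Let $Y$ be the union of these discs and the set $\{P\ge T/2\}$. It is compact and semialgebraic, so it has finitely many components, each path connected.

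On $B(0,T/2)$, define $Q=T/2$ on $Y$ and $Q=P$ elsewhere. Then $Q$ is superharmonic, and its Riesz measure $\mu$ is carried by $Y$. On $B(0,1/2)$ it equals $P$ and is uniformly bounded. By (15),

$$
Q(y)\ge-K-\tfrac32\log(1+|y|).
$$

A sequence of superharmonic functions that is locally uniformly bounded below, and bounded at one point, has a subsequence converging in $L^1_{\rm loc}$ to a superharmonic function [16, Theorem 4.1.9]. Let $Q_\infty$ be such a limit. The Riesz measures converge vaguely. By Jensen's formula and the lower bound above, their limit $\mu_\infty$ has total mass at most $3/2$.

The components of $Y$ that meet a fixed bounded set have diameters tending to zero. Otherwise, along a subsequence, $Y$ contains paths of diameter at least some $d>0$ in a fixed disc. Each path carries a probability measure $\tau$ whose projection on some line is uniform on an interval of length $d$. Hence $\Gamma*\tau\le C(d)$. On the fixed disc, $Q$ is the potential of a measure of bounded mass plus a uniformly bounded harmonic function. So $T/2=\int Q\,d\tau$ stays bounded, a contradiction.

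Each of these components has positive integer $\mu$-mass. The mass is an integer because $Q=P$ just outside the component, so the flux equals the net charge inside. It is positive because otherwise $Q$ would be harmonic and nonconstant near the component while attaining its maximum on it.

A charge nearest to the origin lies on the unit circle and belongs to $Y$. Along a subsequence, it converges to a unit vector $e$. Since $|\mu_\infty|<2$, its component eventually has mass one and is the only component meeting any given bounded set. Thus $\mu_\infty=\delta_e$.

By Liouville's theorem, $Q_\infty$ is $-\log|\cdot-e|$ plus a constant. Convergence of harmonic functions near the origin then gives $\partial_e^2P(0)\to1$, contradicting (16). $\square$

## C Traps on the hypercube

**Proposition 1.** *For every $\gamma\ge0$ there is $h_1(\gamma)$ with the following property. Let $k$ be a Gaussian mixture such that, for some $t_0>0$, the mass $\nu([t_0,2t_0))$ is positive and*

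$$
\nu([2^jt_0,2^{j+1}t_0))\le2^{\gamma j}\,\nu([t_0,2t_0))\qquad(j\ge0).
$$

*Then $k$ has a nondegenerate trap in $\mathbb R^h$ for every $h\ge h_1(\gamma)$.*

*Proof.* Rescale space and the kernel so that $t_0=2$ and $\nu([2,4))=1$. Place the codes at the even vertices of $\{\pm1\}^h$, meaning those with an even number of minus signs. Place the targets at $R$ times the odd vertices, where $R\in[1,1+1/h]$ will be chosen below.

For the single Gaussian $\mathrm e^{-t|y|^2/2}$, define

$$
u_R^\pm(y)=\mathrm e^{-t(y-R)^2/2}\pm\mathrm e^{-t(y+R)^2/2},\qquad U_R^\pm(y)=\prod_lu_R^\pm(y_l),\qquad a_\pm=1\pm\mathrm e^{-2t}.
$$

The potential of the codes minus that of the targets is

$$
\varphi_R=\tfrac12(U_1^++U_1^-)-\tfrac12(U_R^+-U_R^-).
$$

Write $\mathbf 1=(1,\dots,1)$. By symmetry, the gradient of $E$ at a code $x$ is $f_t(R)\,x$, where $f_t(R)=\partial_1\varphi_R(\mathbf 1)$.

The Hessian is the sum of two matrices. The first is block diagonal, with blocks orthogonally conjugate to $D^2\varphi_R(\mathbf 1)$. The second, $\mathcal M_t$, has blocks $(-D^2\mathrm e^{-t|\cdot|^2/2})(x-x')$, including $x=x'$. The self-interactions cancel in the sum.

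**The Hessian at $R=1$.** Here $\varphi_1=U_1^-$, and differentiating the product gives

$$
f_t(1)=t\,a_-^h(\coth t-1),\qquad D^2\varphi_1(\mathbf 1)\succeq-t\,a_-^h(1+t\operatorname{csch}^2t)\,I. \tag{17}
$$

To bound $\mathcal M_t$, consider the vector fields

$$
v_x=\Big(\prod_{l\in S}x_l\Big)(x_1\xi_1,\dots,x_h\xi_h),\qquad \xi\in\mathbb R^h,
$$

where $S\subset\{1,\dots,h\}$ is taken modulo complementation. They decompose all vector fields on the even vertices into orthogonal invariant subspaces.

On the subspace indexed by $S$, the matrix $\mathcal M_t$ acts on $\xi$ as $\frac12(M_S+M_{S^c})$. Here $M_S$ is the corresponding sum over all vertices, which factorizes over the coordinates:

$$
M_S=a_-^{|S|}a_+^{h-|S|}\big(\operatorname{diag}(d_l)+4t^2\zeta\zeta^\top\big).
$$

With $\theta=2t/\sinh 2t\in(0,1)$, the entries are

$$
(d_l,\zeta_l)=\begin{cases}\big(t(1+\theta)\tanh t,\ \ \mathrm e^{-2t}/a_+\big),&l\notin S,\\[2pt] \big(t(1-\theta)\coth t,\ -\mathrm e^{-2t}/a_-\big),&l\in S.\end{cases}
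$$

Dropping the rank-one terms and applying the arithmetic–geometric mean inequality gives

$$
\mathcal M_t\succeq t\,(a_+a_-)^{h/2}\sqrt{1-\theta^2}\;I. \tag{18}
$$

**The choice of $R$.** Let $t\le6$ and let $h$ be large. At $y=1$, the logarithmic derivatives of $u_R^+$ in $y$ and in $R$ are

$$
\alpha=t(R\tanh tR-1),\qquad \beta=t(\tanh tR-R).
$$

Both lie in $[-2t,-t/K]$, and $\partial_R\alpha>0$. The second logarithmic derivative in $y$ is $\alpha'=-t+t^2R^2\operatorname{sech}^2tR$, so $\alpha'=O(t)$ and $\partial_R\alpha'=O(t^2)$. Also $U_R^+(\mathbf 1)$ lies between $a_+^h/K$ and $a_+^h$.

We have

$$
\partial_1U_R^+(\mathbf 1)=\alpha\,U_R^+(\mathbf 1),\qquad D^2U_R^+(\mathbf 1)=U_R^+(\mathbf 1)\,(\alpha'I+\alpha^2\mathbf 1\mathbf 1^\top).
$$

The coefficient of $\mathbf 1\mathbf 1^\top$ decreases with $R$. Therefore

$$
\partial_R\partial_1U_R^+(\mathbf 1)\ge ht^2a_+^h/K,\qquad \partial_RD^2U_R^+(\mathbf 1)\preceq Kht^2a_+^h\,I.
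$$

The corresponding derivatives of $U_R^-$ are $O(h^2t^2)$. Indeed, $0\le u_R^-(1)\le1$, and $u_R^-$ and its first three derivatives are $O(t)$. These terms are negligible, since $a_+\ge1+\mathrm e^{-12}$.

For $t>6$, differentiating the sum over the targets directly bounds $\partial_Rf_t$ and $\partial_RD^2\varphi_R(\mathbf 1)$ by $Kh^3t^3\mathrm e^{-2t}a_+^h$. By the growth assumption, their integrals over $t>6$ are $O_\gamma(h^3(1+\mathrm e^{-12})^h)$. This is negligible compared with

$$
J=h\int_{(0,6]}t^2a_+^h\,d\nu\ \ge\ (1+\mathrm e^{-8})^h.
$$

Thus $f=\int f_t\,d\nu$ satisfies $f'(R)\le-J/K$, and the $R$-derivative of the full Hessian is at least $-KJ\,I$. By (17),

$$
0<f(1)\le4\int_{(0,6]}t^2\,d\nu+O_\gamma(1)=o(J/h).
$$

Hence $f(R)=0$ for some $R\in(1,1+1/h)$, and this $R$ gives a critical point. Its Hessian is at least the Hessian at $R=1$ minus $Kf(1)\,I$.

**Positivity.** By (17) and (18), the least eigenvalue at this critical point is at least $\int\Lambda_t\,d\nu$, where

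$$
\Lambda_t=t\,a_-^h\Big[(\coth t)^{h/2}\sqrt{1-\theta^2}-1-t\operatorname{csch}^2t-K(\coth t-1)\Big].
$$

For $t\le1$, the first term in the bracket is at least $(\coth1)^{h/2-2}/(Kt)$ and the others are $O(1/t)$. So $\Lambda_t>0$ when $h$ is large.

For $t\ge1$, we have

$$
(\coth t)^{h/2}\ge1+h\mathrm e^{-2t},\qquad \sqrt{1-\theta^2}\ge\max\big(\tfrac12,\,1-5t\mathrm e^{-2t}\big),\qquad t\operatorname{csch}^2t\le6t\mathrm e^{-2t}.
$$

For large $h$, the bracket is then at least $\mathrm e^{-2t}(h/3-11t)$.

It follows that $\Lambda_t\ge0$ for $t\le h/33$. The interval $[2,4)$ contributes at least $\mathrm e^{-8}(1-\mathrm e^{-4})^h\ge\mathrm e^{-8-h/50}$. The range $t>h/33$ subtracts at most

$$
11\int_{t>h/33}t^2\mathrm e^{-2t}\,d\nu=O_\gamma(\mathrm e^{-h/20}).
$$

The Hessian is therefore positive definite for all $h\ge h_1(\gamma)$. $\square$
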